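# Minimum-Energy Feedback Control for Stochastic Linear Systems over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-loop Stochastic Minimum-Energy Control (SMEC) problem asks for the smallest energy budget with which state feedback can place a noisy system in a bounded target at time $T$ with probability $1-\delta$. We study it over all nonlinear causal policies, for controllable discrete-time linear systems with nondegenerate Gaussian noise and a fixed, strictly feasible $\delta$. If the system is unstable and has no eigenvalue on the unit circle, we show that the optimal budget is
$$\mu T+\sigma z\sqrt T-\kappa\log T+O(1),$$
where $\mu,\sigma,\kappa>0$ are explicit and $z$ is a Gaussian quantile. An explicit controller whose gain depends on the remaining budget attains this value. The best affine policy needs $\kappa\log T+O(1)$ more. The same expansion, with $\kappa\ge0$, gives the optimal quantile of the linear-quadratic cost with positive definite weights. Finally, for systems with spectral radius one, we show that the optimal energy grows logarithmically and find its leading constant.

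## I. Introduction

Minimum-energy control is the problem of moving a system to a target in $T$ steps with as little input energy as possible. Under process noise, the target can be reached only with some probability. Sharma and Katewa [1], [2] formulated this SMEC problem for open-loop inputs. They solved it for a chance constraint on the normalized terminal error and found the limit of the optimal energy as $T\to\infty$. They also conjectured that their stochastic Gramians are relevant to other stochastic control problems.

A chance constraint on the absolute error behaves differently. Unless the system is stable, the open-loop terminal covariance diverges, and the probability of hitting a bounded target tends to zero. Feedback is then necessary, and we ask how large an energy budget it requires.

Prior closed-loop works minimize the *expected* cost [3], often over affine policies when chance constraints are present [4], [5]. Optimal correction with a limited control resource has been treated numerically [6], and upper bounds are available for the conditional value-at-risk of the linear-quadratic (LQ) cost [7].

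The closest results concern problems without a terminal target. Mandl [8], [9] showed that no policy improves on the Gaussian limit law of the cost under the average-optimal controller. This accounts for terms of order $T$ and $\sqrt T$. Belkina, Kabanov and Presman [10] showed that the pathwise advantage of any control over the LQ regulator is eventually $O(\log T)$, and that this order is sharp. These results do not determine whether a *quantile* of the cost can be lowered by an unbounded amount. To the best of our knowledge, both the logarithmic term below and its attainment are new.

The main contributions are as follows. First, when the Riccati equation has a nonzero stabilizing solution, we determine the optimal success probability to within $O(T^{-1/2})$, uniformly in the budget. This gives the optimal budget to within $O(1)$, together with an explicit controller. The system may be underactuated, and a state cost is allowed. Second, in the same setting, we determine the loss of affine feedback to within $O(1)$. Third, we find the leading-order energy for every controllable system, including those with eigenvalues on the unit circle.

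The expansion resembles the normal approximation in channel coding [11]. The controller reduces variance when it is ahead of its budget and increases variance when it is behind. This idea is known as timid/bold play, and it is used for feedback coding in [12]. Our main proof is a quantitative form of the perturbed test function method [13].

*Notation:* $A^\top$ is the transpose and $A^*$ the conjugate transpose. The Euclidean norm of a vector is $|x|$, and $\|u\|$ is the $\ell_2$ norm of a sequence. $\Phi$ and $\phi$ are the standard Normal distribution function and density. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem data, but not on the horizon, the budget or the policy.

## II. Problem Formulation

We consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The noise $w(t)\sim\mathcal N(0,\Sigma)$ is i.i.d. with $\Sigma\succ0$, and is independent of $x(0)\sim\mathcal N(0,\Sigma_0)$. A *policy* chooses $u(t)$ as a measurable, possibly randomized, function of $x(0),\dots,x(t)$. The cost up to time $t$ is
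$$\mathcal C_t\triangleq\sum_{j<t}\big(u(j)^\top Q_0u(j)+x(j)^\top R_0x(j)\big),\qquad Q_0\succ0,\quad R_0\succeq0 .$$

### A. Budget and Chance Constraint

Given a target $\mathcal S$ and a budget $E$, a policy *succeeds* if $\mathcal C_T\le E$ and $x(T)\in\mathcal S$. Let $V_T(E)$ be the supremum of the success probability over all policies. The closed-loop SMEC problem is to find
$$J_T^*\triangleq\inf\{E:\ \text{some policy succeeds with probability at least }1-\delta\}.\tag{2}$$

When $R_0=0$, a policy can be switched off just before it would exceed its budget, without lowering its success probability. Thus $J_T^*$ is the least energy bound that can hold on *every* noise realization while $\mathbb P\{x(T)\in\mathcal S\}\ge1-\delta$. When $\mathcal S=\mathbb R^n$, $J_T^*$ is the least achievable $(1-\delta)$-quantile, or value-at-risk, of the LQ cost.

We use the following assumptions.

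**A1.** The pair $(A,B)$ is controllable.

**A2.** Either $\mathcal S$ is a bounded Borel set of positive volume, or $\mathcal S=\mathbb R^n$ and $R_0\succ0$.

**A3.** The Riccati equation
$$P=R_0+A^\top PA-K^\top GK,\qquad G\triangleq Q_0+B^\top PB,\qquad K\triangleq G^{-1}B^\top PA,$$
has a nonzero solution $P\succeq0$ for which $L\triangleq A-BK$ has spectral radius less than one.

Under A1, Assumption A3 holds if $R_0\succ0$. It also holds if $R_0=0$ and $A$ has an eigenvalue outside the unit circle and none on it.

### B. Dynamics of the Slack

Under A3, let $N$ and $X$ solve the Lyapunov equations
$$N=L^\top NL+2P\Sigma P,\qquad X=LXL^\top+\Sigma .$$
Define $M\triangleq L^\top NL$, $H\triangleq BG^{-1/2}$, $D\triangleq H^\top NL$, and
$$\mu\triangleq\operatorname{tr}(P\Sigma),\qquad \sigma^2\triangleq2\operatorname{tr}\big((P\Sigma)^2+M\Sigma\big),\qquad \kappa\triangleq\frac{\operatorname{tr}(DXD^\top)}{\sigma^2}.\tag{3}$$
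Note that $\mu,\sigma>0$.

Let $s=T-t$ denote the time to go. The *slack* is the remaining budget minus a nominal cost-to-go:
$$y(t)\triangleq E-\mathcal C_t-x(t)^\top Px(t)-\mu s .$$
Put $v\triangleq G^{1/2}(u+Kx)$ and $\zeta\triangleq Lx+Hv$, and let primes denote values at the next step. Completing the square gives
$$x'=\zeta+w,\qquad y'=y-|v|^2-\Delta,\qquad \Delta\triangleq2\zeta^\top Pw+w^\top Pw-\mu .\tag{4}$$
Given $x$ and $v$, we have $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=4\zeta^\top P\Sigma P\zeta+2\operatorname{tr}((P\Sigma)^2)$. Hence
$$\mathbb E\big[\tfrac12\Delta^2+x'^\top Mx'\big]-x^\top Mx=\tfrac12\sigma^2+2v^\top Dx+v^\top H^\top NHv .\tag{5}$$
A deviation $v$ from the LQ regulator therefore changes the mean cost at second order, but changes its variance at first order. This is the source of the logarithmic term.

Whenever A3 is assumed, the proofs use state coordinates in which the operator norm of $L$ is at most some $\lambda\in(0,1)$.

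## III. Solution to Closed-Loop Stochastic Minimum-Energy Control

We begin with the success probability that is available when the budget is unlimited.

**Lemma 1** (*Feasibility*). *Assume A1 and A2. There is $q\in(0,1]$ such that, for every $T\ge n$ and every initial state, the maximum of $\mathbb P\{x(T)\in\mathcal S\}$ equals $q$. Whatever the earlier inputs, this value is attained by a terminal policy on the last $n$ steps that satisfies*
$$|u(T-s)|\le C\big(1+|A^sx(T-s)|\big),\qquad1\le s\le n .$$

*Proof.* If $\mathcal S=\mathbb R^n$, take $q=1$ and $u=0$. Otherwise, dynamic programming shows that the optimal probability with $s$ steps to go is $\psi_s(A^sx)$, where $\psi_0=\mathbf 1_{\mathcal S}$ and
$$\tilde\psi_s(p)=\mathbb E\,\psi_s(p+A^sw),\qquad\psi_{s+1}(p)=\sup_u\tilde\psi_s(p+A^sBu).$$
Let $\Pi_s$ be the orthogonal projector onto $\operatorname{Range}[B\ \cdots\ A^{s-1}B]^\perp$, with $\Pi_0=I$. We claim that, for $s\le n$, the function $\tilde\psi_s$ is uniformly continuous, depends only on $\Pi_sp$, and satisfies
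$$c\,e^{-C|\Pi_sp|^2}\le\tilde\psi_s(p)\le Ce^{-c|\Pi_sp|^2}.$$
For $s=0$, this follows from A2 and $\Sigma\succ0$. Taking the supremum over $u$ replaces $\Pi_s$ by $\Pi_{s+1}$, and Gaussian averaging changes only the constants. This proves the claim.

The two bounds show that the supremum is attained, and that maximizers satisfy $|\Pi_s(p+A^sBu)|\le C(1+|p|)$. A measurable choice of maximizer orthogonal to $\operatorname{Null}(\Pi_sA^sB)$ has the stated growth. Finally, $\Pi_n=0$ by A1. Hence $\psi_n$ is a positive constant $q$, and so is every later $\psi_s$. ∎

Thus Problem (2) is infeasible for $T\ge n$ if $1-\delta>q$. From now on, we fix $\delta$ with $0<1-\delta<q$ and define
$$z\triangleq\Phi^{-1}\Big(\frac{1-\delta}{q}\Big).$$
The *finishing policy* applies $u=-Kx$ until $n$ steps remain, and then applies the terminal policy of Lemma 1. Let $\theta_s(y)$ denote $y/(\sigma^2s)$ clipped to the interval $[-s^{-1/2}\log s,\ s^{-1/2}\log s]$. Next, we present the main result.

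**Theorem 1** (*Optimal Solution*). *Assume A1–A3. For all $T\ge n$ and all $E\in\mathbb R$,*
$$\left|V_T(E)-q\,\Phi\!\left(\frac{E-\mu T+\kappa\log T}{\sigma\sqrt T}\right)\right|\le\frac C{\sqrt T}.\tag{6}$$
*Consequently, for fixed $\delta$ with $0<1-\delta<q$, as $T\to\infty$,*
$$J_T^*=\mu T+\sigma z\sqrt T-\kappa\log T+O(1).\tag{7}$$
*Further, there are constants $k\ge n$ and $c_0$, independent of $T$ and $E$, such that the success probability of the following policy also satisfies (6). While $s>k$, apply*
$$u(t)=-\Big(K+\theta_s\big(y(t)-c_0\big)\,G^{-1}B^\top NL\Big)x(t),\tag{8}$$
*and afterwards apply the finishing policy.*

*Proof.* We use two lemmas from the Appendix. Lemma 2 estimates the success probability over the last $k$ steps. Lemma 3 constructs barrier functions $\hat U^\pm$ and a weight $\ell_s(x)$.

Fix $k$ large enough that Lemma 3 applies for $s\ge k$, and that the constant $\varepsilon_k$ of Lemma 2 is at most $k^{-1/3}/2$. By (14), we then have $\varepsilon_k|x|^2\le\ell_k(x)+1$. Horizons $T\le k$ are covered by enlarging $C$, so let $T>k$.

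Let $(x,y)$ be the state and slack at time $T-k$, and put $a=y+\ell_k(x)$. By Lemma 2, the conditional success probability of any policy is at most $q\min\{1,Ce^{ca}\}$. We claim that, for large $c_0$,
$$\min\{1,Ce^{ca}\}\le\hat U^+(k,x,a+c_0).$$
Let $y_0$ be as in Lemma 3(b). If $a+c_0\ge y_0$, the right side equals $1$. Otherwise $a<y_0-c_0$ is very negative, and monotonicity gives
$$\hat U^+(k,x,a+c_0)\ge\hat U^+(k,x,a)\ge c/a^2\ge Ce^{ca}.$$
This proves the claim. The mirror argument shows that, for large $c_0$, the finishing policy has conditional success probability at least $q\,\hat U^-(k,x,y-\ell_k(x)-c_0)$.

For $0\le t\le T-k$, define
$$Z^\pm(t)\triangleq\hat U^\pm\big(s,\ x(t),\ y(t)\pm c_0\pm\ell_s(x(t))\big).$$
By Lemma 3(c), $Z^+$ is a supermartingale under every policy, and $Z^-$ is a submartingale under (8). Hence every policy succeeds with probability at most $q\,\mathbb EZ^+(0)$, while the stated policy succeeds with probability at least $q\,\mathbb EZ^-(0)$.

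Now $y(0)=E-\mu T-x(0)^\top Px(0)$, $\mathbb E|x(0)|^2<\infty$, and $\Phi$ is Lipschitz. By Lemma 3(a), both bounds are therefore within $C/\sqrt T$ of the Gaussian expression in (6). Since $\phi(z)>0$, inverting (6) gives (7). ∎

### A. Connection with the Open-Loop Gramians

Let $R_0=0$. Choose coordinates with $A=\operatorname{diag}(A_u,A_s)$, where the eigenvalues of $A_u$ lie outside the unit circle and those of $A_s$ lie inside. Let $B_u$, $\Sigma_u$ and $x_u$ be the unstable blocks, and define
$$W_c\triangleq\sum_{j\ge1}A_u^{-j}B_uQ_0^{-1}B_u^\top(A_u^{-j})^\top,\qquad W_w\triangleq\sum_{j\ge1}A_u^{-j}\Sigma_u(A_u^{-j})^\top .$$
Substitution shows that $P=\operatorname{diag}(W_c^{-1},0)$. The unstable blocks of $L$ and $M$ are $W_cA_u^{-\top}W_c^{-1}$ and $2W_c^{-1}W_wW_c^{-1}$, respectively. Hence
$$\mu=\operatorname{tr}(W_c^{-1}\Sigma_u),\qquad\sigma^2=2\operatorname{tr}\big(W_c^{-1}\Sigma_uW_c^{-1}(\Sigma_u+2W_w)\big),$$
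and controller (8) becomes
$$u=-Q_0^{-1}B_u^\top A_u^{-\top}\big(W_c^{-1}+2\theta\,W_c^{-1}W_wW_c^{-1}\big)x_u .\tag{9}$$

The matrix in parentheses is the first-order expansion of $(W_c+W_w/\nu)^{-1}$ with $1/\nu=-2\theta$. The same combination of control and noise Gramians defines the open-loop solution of [1], which supports the conjecture made there. Here the Gramians run backward in time, and $1/\nu$ is set online by the slack and takes both signs. To first order, this is risk-sensitive control [14] with a budget-dependent risk parameter.

### B. The Price of Affine Feedback

Let $J_T^{\rm aff}$ be defined as in (2), with $u(t)$ restricted to be an affine function of $x(0),\dots,x(t)$ for $t<T-n$. Its coefficients may depend on $t$, $T$ and $E$. The last $n$ inputs are unrestricted, so that the level $q$ remains attainable.

**Theorem 2** (*Affine Policies*). *Assume A1–A3 and fix $\delta$ with $0<1-\delta<q$. Then, as $T\to\infty$,*
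$$J_T^{\rm aff}=\mu T+\sigma z\sqrt T+O(1),\qquad J_T^{\rm aff}-J_T^*=\kappa\log T+O(1).$$
*Further, $\kappa>0$ if $R_0=0$ or if $A$ is invertible.*

*Proof.* We first prove the lower bound on $J_T^{\rm aff}$. Write $x=x^\circ+\tilde x$, where $x^\circ$ is the state under $v=0$. Then $\tilde x'=L\tilde x+Hv$ and $\tilde x(0)=0$. Let $\Delta^\circ$ be the increment $\Delta$ under $v=0$.

Put $T'=T-k$, and let $v$ denote the sequence $v(0),\dots,v(T'-1)$. Stability of $L$ gives $\sum_{t\le T'}|\tilde x(t)|^2\le C\|v\|^2$. We can therefore fix $k$ in Lemma 2 so that
$$\varepsilon_k|x(T')|^2\le|x^\circ(T')|^2+\tfrac12\|v\|^2 .$$
Put $e=E-\mu T$. By Lemma 2 and (4), the success probability is at most
$$q\,\mathbb P\big\{Z+\Lambda+\tfrac12\|v\|^2\le e\big\},\tag{10}$$
where
$$Z\triangleq x(0)^\top Px(0)+\sum_{t<T'}\Delta^\circ(t)-|x^\circ(T')|^2-d_k-\mathsf E_k,\qquad\Lambda\triangleq2\sum_{t<T'}\tilde x(t+1)^\top Pw(t).$$

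The exponential variable $\mathsf E_k$ is a multiple of an independent $\chi^2_2$ variable. Thus $Z$ is a constant plus a quadratic form in $O(T)$ standard Gaussians, and the matrix of this form has operator norm $O(1)$. We have $\mathbb EZ=O(1)$. Summing (5) shows that its standard deviation is $\operatorname{sd}(Z)=\sigma\sqrt T+O(1)$.

Let $Y_1$ be any polynomial of degree at most two in the same Gaussians, and let $Y=Z+Y_1$. Diagonalizing its quadratic part writes $Y$ as a sum of independent terms. The Berry–Esseen theorem and the triangle inequality for the Schatten 3-norm give
$$\sup_e\left|\mathbb P\{Y\le e\}-\Phi\Big(\frac{e-\mathbb EY}{\operatorname{sd}(Y)}\Big)\right|\le C\,\frac{T+\operatorname{sd}(Y_1)^3}{\operatorname{sd}(Y)^3}.\tag{11}$$

Under an affine policy, $v$ is affine in these Gaussians. With $\beta\triangleq\mathbb E\|v\|^2$, we have
$$\mathbb E\Lambda=0,\quad\operatorname{sd}(\Lambda)\le C\sqrt\beta,\quad\operatorname{sd}(\|v\|^2)\le2\beta,\quad|\operatorname{Cov}(Z,\|v\|^2)|\le C\beta .$$
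The first two relations hold because $\Lambda$ is a martingale sum. The last holds because the quadratic part of $\|v\|^2$ is positive semidefinite with trace at most $\beta$.

Suppose that $|e|\le(\sigma|z|+1)\sqrt T$. We show that, for large $T$, the probability in (10) is at most $\Phi(e/(\sigma\sqrt T))+C/\sqrt T$. Take a large constant $K_1$ and a small constant $c_1$, and set $a\triangleq\min\{\beta/2,K_1\sqrt\beta\}$. Then $\sqrt\beta\le a/K_1+2K_1$.

*Case 1: $a\le c_1\sqrt T$.* Let $Y=Z+\Lambda+(a/\beta)\|v\|^2$, with $Y=Z$ if $\beta=0$. Then $Y\le Z+\Lambda+\frac12\|v\|^2$, and
$$\mathbb EY=a+O(1),\qquad|\operatorname{sd}(Y)-\sigma\sqrt T|\le C(K_1+a/K_1+c_1a).$$
For $K_1$ large and $c_1$ small, it follows that
$$\frac{e-\mathbb EY}{\operatorname{sd}(Y)}\le\frac{e-a/4+C}{\sigma\sqrt T}.$$
Since $\phi$ is bounded below on compact sets, (11) yields
$$\mathbb P\{Y\le e\}\le\Phi\Big(\frac e{\sigma\sqrt T}\Big)+\frac C{\sqrt T}-\frac{ca}{\sqrt T}+C\Big(\frac a{\sqrt T}\Big)^3 .$$
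The sum of the last two terms is nonpositive when $c_1$ is small.

*Case 2: $a>c_1\sqrt T$.* Here $\beta\ge cT$, so $Z+\Lambda-e$ has second moment $O(\beta)$. The Carbery–Wright inequality [15] states that $\mathbb P\{|Y|\le\varepsilon\,\mathbb E|Y|\}\le C\sqrt\varepsilon$ for every nonzero Gaussian polynomial $Y$ of degree at most two. Thus $\mathbb P\{\|v\|^2\le\beta^{3/4}\}\le C\beta^{-1/8}$. Together with Chebyshev's inequality, this bounds the probability in (10) by $CT^{-1/8}$. For large $T$, this is less than $\Phi(e/(\sigma\sqrt T))$.

Taking $e=\sigma z\sqrt T-C_1$ with $C_1$ large proves the lower bound.

For the upper bound, use the finishing policy throughout and apply Lemma 2 with $k=n$. The success probability is at least $q\,\mathbb P\{Z'\le e\}$, where $Z'$ has all the properties listed for $Z$. Now apply (11) with $Y_1=0$. The formula for the gap follows from (7).

Finally, $X\succ0$, so $\kappa=0$ only if $B^\top NL=0$. If $R_0=0$, this is excluded by (9), since $B_u\ne0$ and $W_w\succ0$. If $A$ is invertible, so is $L=(I+BQ_0^{-1}B^\top P)^{-1}A$, and we would have $B^\top NB=0$. The series for $N$ then gives $PL^jB=0$ for all $j\ge0$. By A1, this forces $P=0$, contrary to A3. ∎

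### C. Fundamental Limit for Arbitrary Spectra

When $R_0=0$, Assumption A3 excludes stable systems, integrators and undamped oscillators. The next result covers them, though with less precision than Theorem 1. Define
$$S_s\triangleq I+\sum_{j<s}A^jBQ_0^{-1}B^\top(A^j)^\top,\qquad P_s\triangleq(A^s)^\top S_s^{-1}A^s,\qquad\mu_T\triangleq\sum_{s=0}^{T-1}\operatorname{tr}(P_s\Sigma).$$
For an eigenvalue $\eta$ of $A$ and $j\ge0$, let the columns of $E_{\eta,j}$ form a basis of
$$\operatorname{Null}(A^\top-\eta I)\cap\operatorname{Range}\big((A^\top-\eta I)^j\big).$$

**Theorem 3** (*Growth of Optimal Energy*). *Let $R_0=0$, assume A1 and A2, and fix $\delta$ with $0<1-\delta<q$. Then $J_T^*=\mu_T+O(\sqrt{\mu_T})$ for $T\ge n$. In particular, $J_T^*$ is bounded for $T\ge n$ if $A$ is stable. If $A$ has spectral radius one, then*
$$\lim_{T\to\infty}\frac{J_T^*}{\log T}=\sum_{|\eta|=1}\sum_{j\ge0}(2j+1)\operatorname{tr}\Big[\big(E_{\eta,j}^*BQ_0^{-1}B^\top E_{\eta,j}\big)^{-1}E_{\eta,j}^*\Sigma E_{\eta,j}\Big],\tag{12}$$
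*where $\eta$ runs over distinct eigenvalues and trivial subspaces are omitted.*

*Proof.* Absorb $Q_0$ into $B$. Then $x^\top P_sx$ is the noise-free minimum of $\|u\|^2+|x(s)|^2$ from $x$. Hence $P_s$ obeys the Riccati recursion, and it is bounded by A1. With $s=T-t$, put
$$p(t)=P_{s-1}\big(Ax(t)+Bu(t)\big),\qquad g(t)=u(t)+B^\top p(t),\qquad\Omega=\sum_tw(t)^\top P_{s-1}w(t).$$
Then $\mathbb E\Omega=\mu_T$ and $\operatorname{Var}\Omega\le C\mu_T$. Completing squares gives
$$\|u\|^2+|x(T)|^2=x(0)^\top P_Tx(0)+\sum_tg^\top(I+B^\top P_{s-1}B)^{-1}g+2\sum_tp^\top w+\Omega .\tag{13}$$

The Riccati recursion also gives
$$p(t-1)=A^\top p(t)+O\big(|g(t)|+|P_sw(t-1)|\big).$$
Since $B^\top p=g-u$, Assumption A1 recovers $p$ from $n$ consecutive values of $B^\top p$, up to these errors. Therefore
$$\|p\|^2\le C\big(\|u\|^2+\|g\|^2+\Omega\big).$$
For $\tau>0$, the variables $\exp(\pm2\tau\sum p^\top w-2\tau^2\sum p^\top\Sigma p)$ have mean one. Hence, with probability at least $1-2e^{-r}$,
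$$\Big|2\sum_tp^\top w\Big|\le C\tau\big(\|u\|^2+\|g\|^2+\Omega\big)+r/\tau .$$
Take $\tau=c/\sqrt{\mu_T}$ with $c$ small. Outside an event of arbitrarily small fixed probability, (13) now has two consequences:

- Under any policy, $x(T)\in\mathcal S$ implies $\|u\|^2\ge\mu_T-O(\sqrt{\mu_T})$.
- The policy defined by $g=0$ has $\|u\|^2\le\mu_T+O(\sqrt{\mu_T})$.

The first gives the lower bound on $J_T^*$. For the upper bound, replace the last $n$ inputs of the second policy by the terminal policy. By Lemma 1, it suffices to show that $A^nx(T-n)$ has bounded second moment.

When $g=0$, the process $S_s^{-1}A^sx(t)$ is a martingale with increments $S_{s-1}^{-1}A^{s-1}w(t)$. Assumption A1 gives $A^s(A^s)^\top\preceq C(S_{s+n}-S_s)$, and boundedness of $P_s$ gives $S_{s+n}\preceq CS_s$. Hence
$$S_s^{-1}A^s(A^s)^\top S_s^{-1}\preceq C\big(S_s^{-1}-S_{s+n}^{-1}\big).$$
The right side telescopes, so the second moment is bounded. This proves the first claim. For stable $A$, the series defining $\mu_T$ converges.

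It remains to show that $s\operatorname{tr}(P_s\Sigma)$ tends to the right side of (12). For each column $e$ of $E_{\eta,j}$ with $|\eta|=1$, choose $f$ with $(A^\top-\eta I)^jf=e$. For fixed $\eta$, these vectors form a basis of the generalized eigenspace. The scaled vectors $\hat f=j!\,\eta^js^{-j-1/2}f$ satisfy
$$(A^\top)^i\hat f=s^{-1/2}\big[\eta^i(i/s)^je+O(1/s)\big],\qquad0\le i\le s .$$
Let the matrix $\mathcal V$ collect these vectors and a fixed basis of the stable subspace of $A^\top$. Then
$$s\operatorname{tr}(P_s\Sigma)=\operatorname{tr}\big[(\mathcal V^*S_s\mathcal V)^{-1}\,\big(s\,\mathcal V^*A^s\Sigma(A^s)^\top\mathcal V\big)\big].$$

The matrix $\mathcal V^*S_s\mathcal V$ has a block diagonal limit. Indeed, cross terms between distinct $\eta$ vanish by summation by parts, and cross terms with the stable block are $O(s^{-1/2})$. The stable block has a positive definite limit. The $\eta$-block tends to the Gram matrix of the polynomials $r\mapsto r^je$ for the form $\int_0^1h_1^*BB^\top h_2\,dr$. This limit is positive definite, because A1 makes $B^\top$ injective on $\operatorname{Null}(A^\top-\eta I)$.

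The second factor in the trace is bounded. Its stable block tends to zero, and its $\eta$-block tends to the matrix of the form $h_1(1)^*\Sigma h_2(1)$.

The ranges of $E_{\eta,j}$ decrease with $j$. We may therefore replace $r^j$ by the $j$th orthonormal Legendre polynomial on $[0,1]$ without changing the span. Its squared value at $1$ is $2j+1$, which gives (12). ∎

## IV. Examples

Consider the scalar system $x(t+1)=ax(t)+u(t)+w(t)$ with $\Sigma=Q_0=1$, $R_0=0$ and $\mathcal S=[x_f-\epsilon,x_f+\epsilon]$. Here $q=2\Phi(\epsilon)-1$. For $|a|>1$, we have $P=a^2-1$, $L=1/a$, $N=2a^2P$ and $X=a^2/P$. Theorem 1 gives
$$J_T^*=(a^2-1)T+z\sqrt{2(a^4-1)T}-\frac{2a^2}{a^2+1}\log T+O(1).$$
Controller (8) is $u=-(a-1/a)(1+2\theta)x$. It raises the gain when the budget is ample and lowers the gain when the budget is short. By Theorem 3, $J_T^*\sim\log T$ for $|a|=1$, and $J_T^*$ is bounded for $|a|<1$.

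Next, consider a chain of $n$ integrators. Here $A$ is a single Jordan block with eigenvalue $1$, and $B$ is the last coordinate vector. Let $\Sigma=I$, $Q_0=1$ and $R_0=0$. Every trace in (12) with $j<n$ equals one. Thus $J_T^*\sim n^2\log T$ for every bounded target of positive volume and every strictly feasible $\delta$.

## V. Conclusion

We studied the closed-loop SMEC problem over all causal policies. When the Riccati equation has a nonzero stabilizing solution, we found the optimal budget and the optimal affine budget to within constants, and showed that they differ by $\kappa\log T+O(1)$. We did not identify the bounded remainder, and its dependence on the system is not quantified. For zero state cost with eigenvalues on the unit circle, we obtained only the leading order. The finer terms in that case, and the problem with noisy measurements, remain open.

## Appendix

Both lemmas assume A1–A3.

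**Lemma 2** (*Final Steps*). *For each $k\ge n$, there are $\varepsilon_k\le C/k$, a constant $d_k$ and an independent exponential random variable $\mathsf E_k$ with the following property. Given the state $x$ and slack $y$ at time $T-k$, every policy succeeds with probability at most*
$$q\,\mathbb P\{y+\varepsilon_k|x|^2+d_k+\mathsf E_k\ge0\},$$
*and the finishing policy succeeds with probability at least*
$$q\,\mathbb P\{y-\varepsilon_k|x|^2-d_k-\mathsf E_k\ge0\}.$$

*Proof.* Let $\mathcal C$, $u$ and $w$ be the cost, inputs and noise of the last $k$ steps. Then $\sqrt{\mathcal C}$ is a seminorm of $(x,u,w)$. Removing the noise while keeping the inputs changes $\sqrt{\mathcal C}$ and the terminal state by at most $C_k\|w\|$.

The noise-free cost is at least $x^\top Px-\bar x^\top P\bar x$, where $\bar x$ is the noise-free terminal state. If $\mathcal S$ is bounded and $x(T)\in\mathcal S$, then $|\bar x|\le C_k(1+\|w\|)$. If instead $R_0\succ0$, the Riccati iteration started from zero converges geometrically to $P$. In both cases there is $\rho\in[\lambda,1)$ such that, on $\{x(T)\in\mathcal S\}$,
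$$\sqrt{\mathcal C}\ge\sqrt{x^\top Px}-C\rho^k|x|-C_k(1+\|w\|).$$
Under the finishing policy, $|x(T-n)|\le\lambda^{k-n}|x|+C_k\|w\|$. Lemma 1 then gives
$$\sqrt{\mathcal C}\le\sqrt{x^\top Px}+C\rho^k|x|+C_k(1+\|w\|).$$
Squaring and applying Young's inequality, we obtain, respectively,
$$\mp(\mathcal C-x^\top Px-\mu k)\le\varepsilon_k|x|^2+\Xi,\qquad\Xi\triangleq C_k'(1+\|w\|^2).$$

Since $\Xi$ has an exponential tail, we can choose $d_k$ and $\mathsf E_k$ so that $\mathbb P\{\Xi\ge a\}\le q\,\mathbb P\{d_k+\mathsf E_k\ge a\}$ for all $a\ge d_k$. Any policy succeeds with probability at most $\min\{q,\ \mathbb P\{\Xi\ge-y-\varepsilon_k|x|^2\}\}$. The finishing policy succeeds with probability at least $q-\mathbb P\{\Xi>y-\varepsilon_k|x|^2\}$. Both claims follow. ∎

Fix $\alpha=1/100$, and define
$$\xi\triangleq\frac{y+\kappa\log s}{\sigma\sqrt s},\qquad\ell_s(x)\triangleq s^{-1/3}(|x|-s^\alpha)_+^2\ \ge\ s^{-1/3}\big(\tfrac12|x|^2-s^{2\alpha}\big).\tag{14}$$

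**Lemma 3** (*Barrier Functions*). *For all sufficiently large $s$, there are functions $\hat U^\pm(s,x,y)\in[0,1]$, nondecreasing in $y$, with the following properties.*

*(a) $|\hat U^\pm-\Phi(\xi)|\le C/\sqrt s$.*

*(b) For each fixed $s$, there are $c,y_0>0$ such that, for all $x$ and all $y\ge y_0$,*
$$\hat U^+(s,x,y)=1,\quad\hat U^+(s,x,-y)\ge c/y^2,\quad\hat U^-(s,x,-y)=0,\quad\hat U^-(s,x,y)\le1-c/y^2 .$$

*(c) Let $(x',y')$ be given by (4). For every $v$,*
$$\mathbb E\,\hat U^+\big(s-1,x',y'+\ell_{s-1}(x')\big)\le\hat U^+\big(s,x,y+\ell_s(x)\big).$$
*For $v=-\theta_s(y)Dx$,*
$$\mathbb E\,\hat U^-\big(s-1,x',y'-\ell_{s-1}(x')\big)\ge\hat U^-\big(s,x,y-\ell_s(x)\big).$$

*Proof.* Throughout, $s$ is large and all estimates are uniform in $x$, $y$ and $v$. Subscripts on $F$ and $U$ denote partial derivatives.

*Step 1: Construction.* Since odd Gaussian moments vanish,
$$p_0(\zeta)\triangleq-\mathbb E\big[\tfrac16\Delta^3+\Delta\,x'^\top Mx'\big]$$
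is a quadratic form in $\zeta$ plus a constant. Let $\mathcal Lp(x)\triangleq\mathbb E\,p(Lx+w)-p(x)$. Solving two Lyapunov equations gives quadratic forms $p_1,p_2$ and a constant $\bar p$ such that
$$p_0(Lx)+\mathcal Lp_1(x)=\bar p,\qquad|Dx|^2+\mathcal Lp_2(x)=\kappa\sigma^2 .\tag{15}$$
The second constant is identified by averaging over the invariant law $\mathcal N(0,X)$ and using (3).

Put $b=(\bar p+\kappa\sigma^2)/\sigma^3$ and $\omega(\xi)=(1+\xi^2)^{-1}$. With $\Phi$, $\phi$ and $\omega$ evaluated at $\xi$, define
$$F^\pm(s,y)=\Phi+b\,s^{-1/2}\phi''\pm s^{-3/4}(\omega-K_0\phi),$$
$$U^\pm(s,x,y)=F^\pm+\mathbf 1_{\{|x|\le s^{3\alpha}\}}\Big[F^\pm_{yy}\,x^\top Mx+(\sigma^2s)^{-3/2}\big(\phi''p_1(x)+\xi^2\phi\,p_2(x)\big)\Big].$$
Finally, let $\hat U^+=\min\{U^+,1\}$ and $\hat U^-=\max\{U^-,0\}$.

To choose $K_0$, let $\mathcal D=\partial_s-\frac\kappa s\partial_y-\frac{\sigma^2}2\partial_y^2$. For any smooth $f$,
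$$\mathcal D\big(s^{-a}f(\xi)\big)=-s^{-a-1}\big(\tfrac12f''+\tfrac12\xi f'+af\big).$$
Thus $\mathcal D\Phi=0$, $\mathcal D(s^{-1/2}\phi'')=s^{-3/2}\phi''$ and $\mathcal D(s^{-3/4}\phi)=-\frac14s^{-7/4}\phi$. Also, $\mathcal D(s^{-3/4}\omega)\sim\frac14s^{-7/4}\omega$ as $|\xi|\to\infty$. We can therefore fix $K_0$ so that, everywhere,
$$\pm\big(\mathcal DF^\pm-b\,s^{-3/2}\phi''\big)\ge\tfrac18s^{-7/4}\omega .\tag{16}$$

*Step 2: Estimates and monotonicity.* We omit the superscript $\pm$ where possible. Let $\varrho\triangleq\phi+s^{-3/4}\omega^{3/2}$. For each fixed polynomial $p$, splitting at $|\xi|=\log s$ gives
$$|p(\xi)|\phi\le C\min\{\omega,\ s^\alpha\varrho\}.$$
Also, $|\omega^{(j)}|\le C\omega^{1+j/2}$. Hence, for derivatives of bounded order with $(i,j)\ne(0,0)$,
$$|\partial_s^i\partial_y^jF|\le Cs^{-i-j/2}\omega,\qquad\text{and if }j\ge1,\quad|\partial_s^i\partial_y^jF|\le Cs^{-i-j/2+\alpha}\varrho .\tag{17}$$
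Suppose that $s$ changes by at most $1$ and $y$ changes by $h$. Then $\omega$ changes by a factor of at most $C(1+h^2/s)$. Since $(1+|\xi|)|\partial_\xi\varrho|\le Cs^\alpha\varrho$, the function $\varrho$ changes by a factor of at most $C\exp(Cs^{-1/2+\alpha}|h|)$.

Property (a) follows from the definitions and (17). Moreover, both $F^\pm$ and $U^\pm$ have the form
$$\Phi\pm s^{-3/4}\omega+\mathcal E,\qquad|\mathcal E|+|\partial_\xi\mathcal E|\le s^{-1/3}\varrho .\tag{18}$$
Since $\varrho/\omega\to0$ as $|\xi|\to\infty$, this gives (b).

Call a point *active* if $U^+\le1$ for the plus sign, or $U^-\ge0$ for the minus sign. We claim that at active points
$$\min\{F_y,U_y\}\ge\frac{\varrho}{3\sigma\sqrt s}.\tag{19}$$
Consider the plus sign. By (18), it suffices to show that $\phi+s^{-3/4}\omega'\ge\varrho/2$.

For $\xi\le-1$, this follows from $\omega'\ge\omega^{3/2}$. For $\xi\ge-1$, it follows from $|\omega'|\le\omega$ once we know that $s^{-3/4}\omega\le\phi/3$. This last inequality is immediate on $[-1,4]$. For $\xi\ge4$, it follows from (18), activity and $1-\Phi\le\phi/4$. The minus sign is handled by reflection.

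By (19), $\hat U^\pm$ are nondecreasing in $y$. Their limits at $-\infty$ and $+\infty$ are $0$ and $1$, so they take values in $[0,1]$.

*Step 3: Reduction of (c).* Let $\varpi\triangleq|w|^2\mathbf 1_{\{|w|>s^{\alpha/2}\}}$. Since $|Lx|\le\lambda|x|$,
$$|x'|-(s-1)^\alpha\le\lambda(|x|-s^\alpha)_++C|v|+\sqrt\varpi .$$
Squaring the positive part gives
$$\ell_{s-1}(x')\le(1-c)\ell_s(x)+Cs^{-1/3}|v|^2+\varpi .$$
Rename $y\pm\ell_s(x)$ as $y$, and put
$$h\triangleq-\Delta-|v|^2\pm\big(Cs^{-1/3}|v|^2-c\,\ell_s(x)+\varpi\big).$$
By monotonicity, it suffices to prove
$$\pm\Big(\mathbb E\,\hat U^\pm(s-1,x',y+h)-\hat U^\pm(s,x,y)\Big)\le0 .\tag{20}$$
This is trivial at points that are not active. We therefore assume (19) and $\hat U(s,x,y)=U(s,x,y)$. Let $r^2\triangleq|x|^2+|v|^2$.

*Step 4: The case $r>s^{2\alpha}$.* By (14),
$$\pm h\le\mp\Delta+\varpi-c\,s^{-1/3}r^2 .$$
For the minus sign, this uses $|v|\le Cs^{-1/2}(\log s)|x|$.

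Let $\vartheta=s^{-0.4}$. The Gaussian moment generating function gives $\mathbb Ee^{\mp2\vartheta\Delta}\le e^{C\vartheta^2r^2}$, and Gaussian tails give $\mathbb Ee^{2\vartheta\varpi}\le e^{C\vartheta^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,e^{\pm\vartheta h}\le\exp\big(-\vartheta r^2(cs^{-1/3}-C\vartheta)\big)\le\exp(-\vartheta s^{-1/3}).\tag{21}$$

Take the plus sign. By (16) and (17), $F_s\ge-Cs^{-1+\alpha}\varrho$. Also, $|U-F|\le Cs^{-1+7\alpha}\varrho$. Let $\gamma=s^{-0.42}$. Taylor's theorem in $y$, together with Step 2, gives for all $x'$ and all real $h$
$$\hat U^+(s-1,x',y+h)-U^+(s,x,y)\le F_y\big[h+\gamma(1+h^2)e^{\gamma|h|}\big].\tag{22}$$
We claim that the left side of (22) is also at most
$$F_y\Big[\frac{e^{\vartheta h}-1}{\vartheta}+2\gamma\Big].\tag{23}$$
For $h\ge-2/\vartheta$, this follows from $\gamma=o(\vartheta)$ and the inequality $e^a-1-a\ge ca^2e^{|a|/2}$ for $a\ge-2$. For $h<-2/\vartheta$, monotonicity and (22) at $h=-2/\vartheta$ bound the left side by $-F_y/\vartheta$, which is at most (23).

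By (21), the expectation of (23) is at most $F_y(-\frac12s^{-1/3}+2\gamma)<0$. This proves (20). The minus sign follows by reflection, with $-h$ in place of $h$.

*Step 5: The case $r\le s^{2\alpha}$.* By monotonicity, we may drop the term $c\,\ell_s(x)$ from $h$. We may also replace $\hat U$ by $U$ at time $s-1$. Call an error *negligible* if it is $o(s^{-7/4})\,\omega(\xi)$.

The term $\varpi$ and the indicator in $U(s-1,x',\cdot)$ matter only when $|w|>s^{\alpha/2}$. On this event, their effect is at most $\omega$ times a polynomial in $s$ and $|w|$. Its expectation is negligible, so we remove both. Now
$$h=-\Delta-d,\qquad d=(1\mp Cs^{-1/3})|v|^2 .$$
For each fixed $j$, the $L^j$ norms of $h$ and $|x'|^2$ are $O(s^{4\alpha})$. Taylor's theorem and (17) give
$$\begin{aligned}\mathbb E\,U(s-1,x',y+h)-U(s,x,y)={}&-F_s-(F_y-F_{sy})\,d\\&+F_{yy}\Big(\mathbb E\big[\tfrac12h^2+x'^\top Mx'\big]-x^\top Mx\Big)\\&+F_{yyy}\,\mathbb E\big[\tfrac16h^3+h\,x'^\top Mx'\big]\\&+(\sigma^2s)^{-3/2}\phi''\,\big(\mathbb Ep_1(x')-p_1(x)\big)\\&+(\sigma^2s)^{-3/2}\xi^2\phi\,\big(\mathbb Ep_2(x')-p_2(x)\big)+O(s^{-2+16\alpha}\omega).\end{aligned}\tag{24}$$
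The remainder is negligible, since $16\alpha<1/4$.

By (5), the factor multiplying $F_{yy}$ is $\frac12\sigma^2+2v^\top Dx+O(s^{4\alpha}|v|^2)$. By (17) and (19), we have $|F_{yy}|+|F_{sy}|\le Cs^{-1/2+\alpha}F_y$.

In the last three lines of (24), the expectations differ from their values at $v=0$ by at most
$$C\big(s^{2\alpha}|v|+s^{8\alpha}|v|^2\big)\le C\big(s^{-1/2+4\alpha}+s^{1/2}|v|^2\big).$$
Their coefficients are at most $C\min\{s^{-3/2}\omega,\ s^{-1+\alpha}F_y\}$ in absolute value. Hence all these errors are either negligible or $O(s^{-1/3}F_y|v|^2)$.

Further, $F_{yyy}=(\sigma^2s)^{-3/2}\phi''+O(s^{-2}\omega)$. Using (15), we find that, up to a negligible error, (24) equals
$$-F_s+\tfrac12\sigma^2F_{yy}+\mathcal H+(\sigma^2s)^{-3/2}\Big[\bar p\,\phi''+\xi^2\phi\,\big(\kappa\sigma^2-|Dx|^2\big)\Big],\tag{25}$$
where
$$\mathcal H=-\big(1+O(s^{-1/3})\big)F_y|v|^2+2F_{yy}\,v^\top Dx .$$
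We now compare $\mathcal H$ with $\mathcal H_0\triangleq(\sigma^2s)^{-3/2}\xi^2\phi\,|Dx|^2$.

*Plus sign.* Maximizing over $v$ gives $\mathcal H\le(1+Cs^{-1/3})|Dx|^2F_{yy}^2/F_y$. We claim that, in terms of $\xi$-derivatives,
$$F_{\xi\xi}^2/F_\xi=\xi^2\phi+O(s^{-1/2+2\alpha}\omega).$$
For $|\xi|\le\log s$, write $F_{\xi\xi}=-\xi F_\xi+e$. Then $|e|\le C\min\{s^{-1/2}\omega,\ s^\alpha\varrho\}$ and $F_\xi=\phi+O(s^{-1/2}\omega)$. The claim follows from $F_\xi\ge\varrho/3$ and the identity
$$F_{\xi\xi}^2/F_\xi=\xi^2F_\xi-2\xi e+e^2/F_\xi .$$
For $|\xi|>\log s$, both $F_{\xi\xi}^2/F_\xi$ and $\xi^2\phi$ are at most $Cs^{2\alpha}\varrho\le Cs^{-3/4+2\alpha}\omega$. This proves the claim. Since $1/3-4\alpha>1/4$, we obtain $\mathcal H\le\mathcal H_0$ up to a negligible error.

*Minus sign.* Here $v=-\theta Dx$, where $\theta=\theta_s(y+\ell_s(x))$ and $\ell_s(x)\le1$. Let $\theta_*=\xi/(\sigma\sqrt s)$. We have $|\theta|\le s^{-1/2}\log s$ and
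$$F_y=\frac{\phi}{\sigma\sqrt s}+O(s^{-1}\omega),\qquad F_{yy}=-\frac{\theta_*\phi}{\sigma\sqrt s}+O(s^{-3/2}\omega).$$
Hence, up to a negligible error,
$$\mathcal H=\mathcal H_0-\frac{\phi}{\sigma\sqrt s}(\theta-\theta_*)^2|Dx|^2 .$$
If $|\xi|\le\sigma\log s$, then $\theta-\theta_*=O(s^{-1}\log s)$. Otherwise $(1+\xi^2)\phi\le s^{-2}\omega$. In both cases the last term is negligible.

Finally, substitute $\mathcal H_0$ for $\mathcal H$ in (25), and use
$$\xi^2\phi=\phi''+\phi,\qquad(\sigma^2s)^{-3/2}\kappa\sigma^2\phi=\frac\kappa sF_y+O(s^{-2}\omega).$$
Up to a negligible error, the result is $-\mathcal DF+b\,s^{-3/2}\phi''$. By (16), the left side of (20) is therefore at most $(-\frac18+o(1))s^{-7/4}\omega<0$. This completes the proof. ∎
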